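\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,hmargin=2.4cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\zerob}{\mathbf{0}}

\title[Extreme rays of the SAGE cone of an interval]
{Extreme rays of the SAGE cone of an interval:\\ a supporting line proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Naumann and Theobald determined the extreme rays of the conditional SAGE cone
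of the interval $[-1,1]$ by means of the theory of reduced sublinear circuits.
We give a one-page proof of their theorem from the definition of the cone.

The idea is to order the exponential sums by the cone which the claimed extreme
rays generate. In this order, a monomial is a convex function of its exponent,
and a supporting line supplies the required decompositions. The proof uses
neither duality nor circuits, and it quotes no earlier result on SAGE cones.
\end{abstract}

\maketitle

\section{Introduction}

Let $X\subset\R^n$ be a non-empty convex set and let $\cA\subset\R^n$ be
finite. A \emph{signomial} on $\cA$ is a real linear combination of the
\emph{monomials} $\exp(\alpha^Tx)$, $\alpha\in\cA$. For $\beta\in\cA$, put
\[
  C_X(\cA,\beta)=\Big\{f=\sum_{\alpha\in\cA}c_\alpha\exp(\alpha^Tx)\,:\,
  f\ge 0\text{ on }X,\ c_\alpha\ge 0\text{ for all }\alpha\ne\beta\Big\}.
\]
The Minkowski sum $C_X(\cA)=\sum_{\beta\in\cA}C_X(\cA,\beta)$ is the
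\emph{$X$-SAGE cone}. It was introduced as a tractable source of
non-negativity certificates by Chandrasekaran and Shah \cite{CS} for $X=\R^n$,
and by Murray, Chandrasekaran and Wierman \cite{MCW} in general.

The study of the extreme rays of such cones goes back to Reznick's work on
agiforms \cite{Rez}. For $X=\R^n$ they were classified by Katth\"an, Naumann
and Theobald \cite{KNT}; see also Forsg{\aa}rd and de Wolff \cite{FdW}. Murray,
Naumann and Theobald \cite{MNT} introduced sublinear circuits to deal with
constraints, and settled the case of a half-line. Naumann and Theobald
\cite{NT} then developed criteria for sublinear circuits, which culminate in
the classification for $X=[-1,1]$ \cite[Theorem~6.6]{NT}. Here the extreme rays
are spanned by two binomials, and by the non-negative trinomials that have
consecutive exponents and a double zero in $X$.

The only proof of this theorem that we know of is the original one. It starts
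from the decomposition of $C_X(\cA)$ along reduced circuits \cite{MNT}, which
rests on relative entropy duality \cite{MCW} and on a description of the dual
cone. It computes the $[-1,1]$-circuits from a normal fan
\cite[Proposition~3.1]{NT} and decides which of them are reduced
\cite[Theorems~6.2 and~6.5]{NT}. Finally, it calls on the analysis of
trinomials in \cite[Section~6]{MNT} and on the unconstrained classification
\cite[Proposition~4.4]{KNT}. The purpose of this note is to show that a
telescoping sum and a linear independence can replace all of these steps.

\subsection*{Contributions}
1. We prove the classification directly, for every interval $[a,b]$ with $a<b$
and every set of at least two real exponents. The proof also writes any element
of $C_X(\cA,\beta)$ constructively as a sum of extremal signomials. See
Theorem~\ref{th:main}, and Corollary~\ref{co:nt} for the formulation of
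\cite{NT}.

2. As a supplement, which the main proof does not use, we recover the theorems
of \cite{NT} on circuits. The reduced circuits of an interval come from the
same supporting line (Proposition~\ref{pr:reduced}). For the multivariate
criteria we record condensed proofs (Proposition~\ref{pr:criteria}).

\smallskip
Several ingredients have a history. Lemma~\ref{le:line} is the classical
supporting line proof of Jensen's inequality, read in an ordered vector space.
Its special case $\sum_k\nu_k\alpha_k=0$ amounts to the fact that consecutive
triples generate the univariate Reznick cone \cite[Proposition~3.3]{FdW}.
Splitting off a monomial and decomposing the remainder at its zero is familiar
from the unconstrained setting; see \cite[Section~4]{FdW} and \cite{FFT,Wang}.
Evaluating at a zero in order to restrict the possible summands is also done in
\cite{NT}. What we add is the use of the order defined by the candidate rays,
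in which one inequality covers interior zeros and endpoint zeros alike.

Section~\ref{se:prelim} contains the supporting line lemma, and
Section~\ref{se:main} proves the classification. Section~\ref{se:circuits} is
the supplement on circuits, and Section~\ref{se:conclusion} has closing
remarks.

\section{Preliminaries}\label{se:prelim}

We write $[m]=\{1,\dots,m\}$ and $\R_+=[0,\infty)$. The set of finite
non-negative combinations of elements of a set $E$ is denoted by $\cone E$.
A non-zero element $g$ of a convex cone $K$ spans an \emph{extreme ray} if
$g=f_1+f_2$ with $f_1,f_2\in K$ implies $f_1,f_2\in\R_+g$. In particular, every
extreme ray of $\cone E$ is spanned by an element of $E$.

Given a convex cone $K\ni 0$ in a real vector space, write $f\succeq g$ if
$f-g\in K$. Such inequalities can be chained, added, and multiplied by
non-negative scalars.

\begin{lemma}[Supporting line]\label{le:line}
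Let $\alpha_1<\dots<\alpha_m$ with $m\ge2$, and let $u_1,\dots,u_m$ be vectors
whose slopes $d_i=(u_{i+1}-u_i)/(\alpha_{i+1}-\alpha_i)$ satisfy
$d_1\preceq\dots\preceq d_{m-1}$. If $\nu\in\R^m$ has sum zero and at most one
negative entry, then
\[
  \sum_k\nu_ku_k\ \succeq\ \Big(\sum_k\nu_k\alpha_k\Big)\,d_r
  \qquad\text{for some }r\in[m-1].
\]
\end{lemma}

\begin{proof}
Choose $j$ such that $\nu_k\ge0$ for all $k\neq j$, and let $r=\min\{j,m-1\}$.
Then $d_i\succeq d_r$ for $i\ge j$, and $d_i\preceq d_r$ for $i<j$. Telescoping
from $j$ to $k$ gives $u_k-u_j\succeq(\alpha_k-\alpha_j)d_r$, both for $k>j$
and for $k<j$. Multiply by $\nu_k$, sum over $k\ne j$, and use
$\sum_{k\ne j}\nu_k=-\nu_j$.
\end{proof}

\section{The interval \texorpdfstring{$X=[a,b]$}{X=[a,b]}}\label{se:main}

In this section, let $X=[a,b]$ with $a<b$, and let
$\cA=\{\alpha_1<\dots<\alpha_m\}\subset\R$ with $m\ge2$. For $t\in X$, we scale
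the monomials to have value $1$ at $t$ and form their slopes,
\[
  u_i^{(t)}(x)=e^{\alpha_i(x-t)}\quad(i\in[m]),\qquad
  d_i^{(t)}=\frac{u_{i+1}^{(t)}-u_i^{(t)}}{\alpha_{i+1}-\alpha_i}
  \quad(i\in[m-1]).
\]

\begin{theorem}\label{th:main}
The cone $C_X(\cA)$ is generated by
\[
  E=\big\{d_1^{(a)},\ -d_{m-1}^{(b)}\big\}\ \cup\
  \big\{d_i^{(t)}-d_{i-1}^{(t)}\,:\,2\le i\le m-1,\ t\in X\big\},
\]
and its extreme rays are exactly the rays $\R_+g$ with $g\in E$.
\end{theorem}

\begin{proof}
The number $d_i^{(t)}(x)$ is the slope of the chord of
$\alpha\mapsto e^{\alpha(x-t)}$ over $[\alpha_i,\alpha_{i+1}]$. This function
is constant if $x=t$. Otherwise it is strictly convex, and it is increasing for
$x>t$ and decreasing for $x<t$. Hence each element of $E$ vanishes at the point
named in its superscript and is positive on the rest of $X$. It has just one
negative coefficient, so $K:=\cone E$ is contained in $C_X(\cA)$.

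\smallskip\noindent
\emph{Generation.} In the order given by $K$, the definition of $E$ says that
$d_1^{(t)}\preceq\dots\preceq d_{m-1}^{(t)}$ for all $t\in X$, and that
$d_1^{(a)}\succeq0\succeq d_{m-1}^{(b)}$. Consequently,
\begin{equation}\label{eq:signs}
  d_i^{(a)}\ \succeq\ 0\ \succeq\ d_i^{(b)}\qquad\text{for all }i\in[m-1].
\end{equation}
With $\delta=\alpha_{i+1}-\alpha_i$, this can be rewritten as
$e^{\delta a}e^{\alpha_ix}\preceq e^{\alpha_{i+1}x}\preceq
e^{\delta b}e^{\alpha_ix}$. Since $e^{\delta a}<e^{\delta b}$, we get
$e^{\alpha_ix}\succeq0$, and then $e^{\alpha_{i+1}x}\succeq0$. Thus $K$
contains all the monomials.

Let $f\in C_X(\cA,\alpha_j)$. We have to show that $f\succeq0$. After
subtracting $\mu e^{\alpha_jx}$, where
$\mu=\min_{x\in X}e^{-\alpha_jx}f(x)\ge0$, we may assume that $f(t)=0$ for some
$t\in X$. Write $f=\sum_k\nu_ku_k^{(t)}$. Then $\nu_k\ge0$ for $k\neq j$, and
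we have $\sum_k\nu_k=f(t)=0$ and $\sum_k\nu_k\alpha_k=f'(t)$. By
Lemma~\ref{le:line},
\begin{equation}\label{eq:key}
  f\ \succeq\ f'(t)\,d_r^{(t)}\qquad\text{for some }r\in[m-1].
\end{equation}
As $t$ minimizes $f$ on $X$, the inequality $f'(t)>0$ forces $t=a$, and
$f'(t)<0$ forces $t=b$. By \eqref{eq:signs}, the right-hand side of
\eqref{eq:key} is therefore always $\succeq0$. This proves $C_X(\cA)=K$, and so
every extreme ray is spanned by an element of $E$.

\smallskip\noindent
\emph{Extremality.} Let $g\in E$ have the zero $t$, and let $g=f_1+f_2$ with
$f_1,f_2\in K$. Expand $f_1$ and $f_2$ as positive combinations of elements of
$E$. Evaluation at $t$ shows that only elements vanishing at $t$ occur. These
are the differences $d_i^{(t)}-d_{i-1}^{(t)}$ and, since $a\ne b$, at most one
of $d_1^{(t)}$ and $-d_{m-1}^{(t)}$. They are linearly independent, because
$d_1^{(t)},\dots,d_{m-1}^{(t)}$ are. As $g$ is one of them, no other one can
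occur. Hence $f_1,f_2\in\R_+g$.
\end{proof}

Writing out the coefficients gives the statement of Naumann and Theobald.

\begin{corollary}[{\cite[Theorem~6.6]{NT}}]\label{co:nt}
For $m\ge3$, the extreme rays of $C_{[-1,1]}(\cA)$ are exactly those spanned by
\begin{enumerate}
\item $e^{\alpha_2x}-e^{\alpha_1-\alpha_2}e^{\alpha_1x}$,
\item $e^{\alpha_{m-1}x}-e^{\alpha_{m-1}-\alpha_m}e^{\alpha_mx}$,
\item $c_{i-1}e^{\alpha_{i-1}x}+c_ie^{\alpha_ix}+c_{i+1}e^{\alpha_{i+1}x}$,
where $2\le i\le m-1$, $c_{i\pm1}>0$,
\[
  c_i=-\Big(\frac{c_{i-1}}{\lambda_{i-1}}\Big)^{\lambda_{i-1}}
       \Big(\frac{c_{i+1}}{\lambda_{i+1}}\Big)^{\lambda_{i+1}}
  \quad\text{and}\quad
  \Big|\ln\frac{c_{i-1}\lambda_{i+1}}{c_{i+1}\lambda_{i-1}}\Big|
  \le\alpha_{i+1}-\alpha_{i-1},
\]
with $\lambda_{i-1}=\frac{\alpha_{i+1}-\alpha_i}{\alpha_{i+1}-\alpha_{i-1}}$
and $\lambda_{i+1}=\frac{\alpha_i-\alpha_{i-1}}{\alpha_{i+1}-\alpha_{i-1}}$.
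\end{enumerate}
\end{corollary}

\begin{proof}
The binomials (1) and (2) are positive multiples of $d_1^{(-1)}$ and
$-d_{m-1}^{(1)}$. The positive multiples of $d_i^{(t)}-d_{i-1}^{(t)}$ are the
trinomials with coefficients
\[
  c_{i\pm1}=s\lambda_{i\pm1}e^{-\alpha_{i\pm1}t},\qquad
  c_i=-se^{-\alpha_it}\qquad(s>0).
\]
Every positive pair $(c_{i-1},c_{i+1})$ has this form for exactly one $s>0$ and
$t\in\R$. After this substitution, the equation in (3) reads
$c_i=-se^{-\alpha_it}$, and the inequality reads $|t|\le1$.
\end{proof}

\begin{example}
Let $\cA=\{0,1,2,3\}$ and $y=e^{x-a}$, so that $d_i^{(a)}=y^{i-1}(y-1)$. The
signomial $f=y^3-1$ vanishes at $a$, and $f'(a)=3$. Inequality~\eqref{eq:key}
reads $f\succeq3(y-1)$, and the telescoping sum behind it is the decomposition
into extremal signomials
\[
  y^3-1=3(y-1)+2(y-1)^2+y(y-1)^2.
\]
\end{example}

\section{Sublinear circuits and reducibility}\label{se:circuits}

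The proof of the classification is complete. Since it bypasses the theorems of
\cite{NT} on circuits, we show here how to obtain these as well.

Let $X\subset\R^n$ be non-empty and convex, and let $\cA\subset\R^n$ be finite.
We recall the notions of \cite{MNT,NT}. For $\nu\in\R^\cA$, put
$\nu^+=\{\alpha:\nu_\alpha>0\}$ and
\[
  \cA\nu=\sum_{\alpha\in\cA}\nu_\alpha\alpha,\qquad
  \varphi(\nu)=\sup_{x\in X}\,(-\cA\nu)^Tx,\qquad
  \widehat\nu=(\nu,\varphi(\nu)).
\]
Let $N_\beta$ be the cone of all $\nu$ with sum zero and $\nu_\alpha\ge0$ for
$\alpha\ne\beta$. Such a vector is \emph{normalized} if $\nu_\beta=-1$.
A non-zero $\nu\in N_\beta$ with $\varphi(\nu)<\infty$ is an
\emph{$X$-circuit} unless it lies in the relative interior of a two-dimensional
subcone of $N_\beta$ on which $\varphi$ is linear. Let $G_X(\cA)$ be the cone
generated by $(\zerob,1)$ and the vectors $\widehat\nu$ of all $X$-circuits.
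A circuit $\nu$ is \emph{reduced} if $\widehat\nu$ spans an extreme ray of
$G_X(\cA)$.

\begin{lemma}[{cf.\ \cite[Theorem~3.6]{MNT}}]\label{le:graph}
If $\nu\in N_\beta$ and $\varphi(\nu)<\infty$, then $\widehat\nu\in G_X(\cA)$.
\end{lemma}

\begin{proof}
The epigraph of $\varphi$ over $N_\beta$ is a closed convex cone without lines,
so it is generated by its extreme rays. Each of them is spanned by $(\zerob,1)$
or by some $\widehat\mu$ with $\mu\neq\zerob$. In the latter case $\mu$ is a
circuit, since otherwise $\widehat\mu$ would lie in the relative interior of a
two-dimensional subcone of the epigraph.
\end{proof}

\begin{proposition}[{\cite[Theorem~6.5]{NT}}]\label{pr:reduced}
Let $X=[a,b]$ and $\cA$ be as in Section~\ref{se:main}, and put
$D_i=(\mathbf e_{i+1}-\mathbf e_i)/(\alpha_{i+1}-\alpha_i)$, where
$\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors. Up to positive factors,
the reduced $X$-circuits are $D_1$, $-D_{m-1}$ and $D_i-D_{i-1}$ for
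$2\le i\le m-1$.
\end{proposition}

\begin{proof}
Since $\cA D_i=1$, Lemma~\ref{le:graph} shows that $G_X(\cA)$ contains the $m$
vectors $(D_1,-a)$, $(-D_{m-1},b)$ and $(D_i-D_{i-1},0)$. Their sum is
$(\zerob,b-a)$, so they are linearly independent and their cone $K$ contains
$(\zerob,1)$. Given a circuit $\nu$, apply Lemma~\ref{le:line} with this $K$
and $u_i=(\mathbf e_i,0)$. It yields
\[
  \widehat\nu\succeq(\cA\nu)(D_r,-a)\succeq0\ \text{ if }\cA\nu\ge0,\qquad
  \widehat\nu\succeq(-\cA\nu)(-D_r,b)\succeq0\ \text{ if }\cA\nu\le0.
\]
Hence $G_X(\cA)=K$, and the $m$ vectors span its extreme rays. Each of these
rays contains a defining generator of $G_X(\cA)$ other than $(\zerob,1)$, and
thus comes from a circuit.
\end{proof}

The proofs of the next statement follow the perturbation arguments of
\cite{NT}, and we claim no new idea for them. Part (4) is stated there for
full-dimensional polyhedral cones.

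\begin{proposition}[{\cite[Theorems~4.1, 4.5, 6.2, 4.8, 6.4]{NT}}]
\label{pr:criteria}
Let $\lambda\in N_\beta$ be normalized.
\begin{enumerate}
\item If $\lambda$ is an $X$-circuit, then
$\lambda^+\cap\relint\conv(\supp\lambda)=\emptyset$, and
$\beta\in\conv\lambda^+$ implies $\cA\lambda=\zerob$.
\item Let $X=\R^n_+$ and $|\lambda^+|\ge2$. Then $\lambda$ is an $X$-circuit if
and only if there is a non-empty $S\subset[n]$ such that the projections
$\alpha_S\in\R^S$ of the points $\alpha\in\supp\lambda$ are distinct, $\lambda$
is an $\R^S$-circuit of these projections, and $(\cA\lambda)_s>0$ for
$s\notin S$.
\item Let $\lambda$ be an $X$-circuit. Suppose that
$\beta'\in\cA\setminus\supp\lambda$ and a normalized $\mu\in N_{\beta'}$
satisfy $\mu^+\subset\supp\lambda$ and $\cA\mu=\gamma\cA\lambda$ with
$\gamma\ge0$. Then $\lambda$ is not reduced.
\item Let $X$ have non-empty interior and let $\cA\lambda=\zerob$. Then
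$\lambda$ is an $X$-circuit if and only if it is an $\R^n$-circuit, and
likewise for reduced circuits.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $\alpha\in\supp\lambda$ is a convex combination of the other
points of $\supp\lambda$. This gives a normalized $\mu\in N_\alpha$ with
$\supp\mu\subset\supp\lambda$ and $\cA\mu=\zerob$. For small $\varepsilon>0$,
the function $\varphi$ is linear on
$\cone\{\lambda\pm\varepsilon\mu\}\subset N_\beta$, so $\mu$ is a multiple of
$\lambda$. As $\mu$ has at least two positive entries, the factor is positive.
Thus $\alpha=\beta$ and $\cA\lambda=\zerob$, which proves both claims.

(2) Here $\varphi$ is zero where $\cA\nu\ge\zerob$ and infinite elsewhere. So
the circuits in $N_\beta$ are the generators of the extreme rays of the
polyhedral cone $\{\nu\in N_\beta:\cA\nu\ge\zerob\}$. Both sides of the
equivalence imply $\cA\lambda\ge\zerob$, and the only candidate for $S$ is
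$\{s:(\cA\lambda)_s=0\}$. Now $\lambda$ is extreme if and only if the
constraints that are tight at $\lambda$ cut out a line. This means that, up to
scaling, $\lambda$ is the only affine dependence of the family
$(\alpha_S)_{\alpha\in\supp\lambda}$. Since $|\supp\lambda|\ge3$, this condition
forces the $\alpha_S$ to be distinct, and hence $S\neq\emptyset$. By the same
criterion of tight constraints, it also characterizes the $\R^S$-circuits.

(3) For small $\varepsilon>0$, the vector $\nu=\lambda-\varepsilon\mu$ lies in
$N_\beta$, and $\cA\nu=(1-\varepsilon\gamma)\cA\lambda$. Therefore
$\widehat\lambda=\widehat\nu+\varepsilon\widehat\mu$. Both summands lie in
$G_X(\cA)$ by Lemma~\ref{le:graph}, and $\mu$ is not a multiple of $\lambda$.

(4) Let $x_0$ be an interior point of $X$, and put
$\ell(\nu,s)=s+x_0^T\cA\nu$. Then $\ell(\widehat\nu)\ge0$, with equality
exactly if $\cA\nu=\zerob$. A non-negative linear function on a cone which
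vanishes at a relative interior point vanishes identically. So $\varphi$ is
linear on a cone with $\lambda$ in its relative interior if and only if that
cone lies in $\ker\cA$. This condition is the same for $X$ and for $\R^n$,
which proves the first claim. The face $G_X(\cA)\cap\ker\ell$ is then generated
by the vectors $(\nu,0)$ with $\nu$ an $\R^n$-circuit, so it is also the same
for $X$ and for $\R^n$. A circuit $\lambda$ with $\cA\lambda=\zerob$ is reduced
exactly if $(\lambda,0)$ spans an extreme ray of this face.
\end{proof}

\section{Conclusion and outlook}\label{se:conclusion}

The classification of the extreme rays for an interval rests on two facts: the
slopes of the monomials form a chain, and the generators with a common zero are
linearly independent. Both use that the exponents lie on a line. For compact
$X\subset\R^n$ one can still split off a monomial and expand the remainder at a
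zero, but it is not clear what should replace the chain of slopes. It would be
interesting to find a substitute for the cube $[-1,1]^n$ with exponents on a
grid, whose circuits were enumerated in small cases in \cite{NT}.

\end{document}
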